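\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\def\ka{\kappa}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\mH{\mathcal H}
\def\mP{\mathcal P}
\def\mE{\mathcal E}
\def\op{_{\mathrm{OP}}}
\def\hs{_{\mathrm{HS}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks

\title{A Weyl Law for Laplace and Mat\'ern Kernels under Gaussian Functional Predictors, and the Exact Convergence Rate of Generalized Sliced Inverse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
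\maketitle

\begin{abstract}
\citet{ctl} sharpened the convergence rate of Generalized Sliced Inverse Regression (GSIR) from $n^{-1/4}$ to nearly $n^{-1/3}$ under an eigenvalue decay condition, and extended the result to functional predictors. We determine how much improvement is possible when the kernel is of Laplace or Mat\'ern type and the predictor is an infinite-dimensional Gaussian process whose principal component variances satisfy a mild ratio condition. The main step is an asymptotic formula, with the exact constant, for the individual eigenvalues of the kernel covariance operator. For Brownian motion and the kernel $e^{-\|x-x'\|}$ it reads $\lambda_j\sim\sqrt{\pi/2}\,/(j\log^2j)$. From this formula we obtain the minimax rate for the sufficient predictors, in the norm of the reproducing kernel Hilbert space, for every smoothness index $\beta>0$. For $\beta\le1$, no estimator improves the exponent of the original rate of \citet{ls}, and GSIR misses the minimax rate by an unbounded factor however it is tuned. In the Brownian example with $\beta=1$, the minimax rate is $n^{-1/4}(\log n)^{-1/2}$ and the best worst-case rate of GSIR is $n^{-1/4}(\log n)^{-1/4}$. A truncated version of GSIR attains the minimax rate.
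\end{abstract}

\textbf{Keywords}: sufficient dimension reduction, functional data, Mat\'ern kernel, eigenvalue asymptotics, minimax lower bound

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a complicated predictor $X$ by a few summaries that carry everything $X$ has to say about a response $Y$. In linear SDR, which began with \citet{li91}, the summaries are linear in $X$. Nonlinear SDR looks for general functions $f_1,\dots,f_d$ with
\[
Y\perp\!\!\!\perp X\mid f_1(X),\dots,f_d(X).
\]
Generalized Sliced Inverse Regression (GSIR), due to \citet{llc}, estimates such functions in a reproducing kernel Hilbert space (RKHS). Its version for random curves, f-GSIR, is due to \citet{ls}.

Two convergence rates in the RKHS norm are available for these methods. Under a smoothness condition of order $\beta\le1$, \citet{ls} obtained the rate
\begin{equation}\label{eq:old}
n^{-\beta/(2\beta+2)},
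\end{equation}
which is at best $n^{-1/4}$. Building on \citet{sl}, \citet{ctl} added the condition that the eigenvalues of the kernel covariance operator satisfy
\begin{equation}\label{eq:decay}
\lambda_j\asymp j^{-\alpha}\quad\text{for some }\alpha>1.
\end{equation}
For $(\alpha-1)/(2\alpha)<\beta\le1$ they obtained the rate $n^{-\alpha\beta/(2\alpha\beta+\alpha+1)}$, which can be close to $n^{-1/3}$. The larger exponent matters when the estimated predictors enter a semiparametric procedure; see, for example, \citet{ctl2}.

\citet{ctl} name the Laplace kernel as one that meets their boundedness assumption, and their Section 5 carries the sharpened rate over to f-GSIR, with \eqref{eq:decay} retained as a hypothesis. For a regular density on $\mathbb R^p$, a Mat\'ern kernel of smoothness $\nu$ has $\alpha=1+2\nu/p$ \citep{widom}, the Laplace kernel being the case $\nu=1/2$. This suggests that functional predictors sit at the excluded endpoint $\alpha=1$. It does not tell us what the eigenvalues are there, or how much of the improvement survives.

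We answer both questions for Gaussian predictors whose principal component variances $\sigma_k$ satisfy a ratio condition (Assumption \ref{ass:x}). The condition allows polynomial, exponential and faster decay. Theorem \ref{thm:weyl} is a Weyl law, that is, an asymptotic equivalent for $\lambda_j$. When $\sigma_k\sim bk^{-a}$ with $a>1$, it gives
\[
\lambda_j\sim\frac{C}{j(\log j)^{1+a\nu}}
\]
with an explicit $C$. In this case Theorems \ref{thm:lower}--\ref{thm:tik} show that the minimax rate, and for $\beta\le1$ the best worst-case rate of f-GSIR, are respectively
\[
\{n(\log n)^{1+a\nu}\}^{-\beta/(2\beta+2)}\qquad\text{and}\qquad\{n(\log n)^{a\nu}\}^{-\beta/(2\beta+2)}.
\]
For every predictor that we cover, and every $\nu$, the exponent in \eqref{eq:old} cannot be improved by any estimator, even one that knows the distribution of $X$.

The closest spectral results concern the Gaussian kernel. Under a Gaussian measure its integral operator is a tensor product with explicit eigenvalues; see \citet{rw}, \citet{fhw} and \citet{ghhr}. \citet[Appendix D]{syz} use this to show that it satisfies the same trace conditions as the covariance operator of $X$. A Mat\'ern kernel is a mixture of Gaussian kernels, but the operators in the mixture do not commute. Moreover, trace conditions and the asymptotics of $\sum_{i>j}\lambda_i$ are not enough for our purpose. The minimax rate is governed by $j\lambda_j$, which here is of smaller order than this tail sum. We know of no published determination of the individual eigenvalues in this setting, even up to constants.

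Two ideas in the proof come from information theory. One is to study the distribution of $-\log\lambda_j$ under the weights $\lambda_j$, which behaves well under mixing \citep{han}. The other is to cover a family of operators by one subspace whose dimension is governed by their entropy \citep{jhhh}. For the entropy of kernel covariance operators, see also \citet{bach}. These ideas locate the spectrum only up to unbounded factors. To reach individual eigenvalues, we split off the leading principal components as a tensor factor and show that this factor smooths the spectrum.

The statistical arguments use standard tools from kernel regression, where minimax theory under \eqref{eq:decay} is well developed \citep{cdv,bm,meunier}. In that theory Tikhonov regularization is rate optimal for $\beta\le1$, which fails in our setting. That ridge regression can be much worse than truncation for suitably chosen finite-dimensional designs was observed by \citet{dfku}.

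Section \ref{sec:back} describes the estimators and the assumptions. Section \ref{sec:eig} gives the Weyl law, and Section \ref{sec:rate} the convergence rates. Section \ref{sec:con} discusses their scope. The proofs are collected in the Appendix.

\section{Backgrounds of f-GSIR and Mat\'ern kernels}\label{sec:back}

\subsection{Mathematical background and notations}

The predictor $X$ takes values in an infinite-dimensional separable Hilbert space and has distribution $P_X$. The response $Y$ takes values in a separable metric space. Let $\ka_X$ and $\ka_Y$ be continuous positive definite kernels on these spaces, bounded by 1, with RKHS's $\mH_X$ and $\mH_Y$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|\op$, $\|\cdot\|\hs$ and $\|\cdot\|_1$. Inequalities between self-adjoint operators refer to their quadratic forms.

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio is bounded away from $0$ and $\infty$. A positive sequence $\ell_j$ is slowly varying if $\ell_{\lfloor zj\rfloor}\sim\ell_j$ for each $z>0$; this implies $\ell_j=j^{o(1)}$. The letters $c$ and $C$ denote positive constants that may depend on $P_X$, the kernels and the parameters of the model class, and may change from line to line.

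\subsection{Regression operator and f-GSIR}

Let $\mu_X=E\ka_X(\cdot,X)$ and $\mu_Y=E\ka_Y(\cdot,Y)$, and put
\begin{align*}
\Sigma_{XX}&=E[\{\ka_X(\cdot,X)-\mu_X\}\otimes\{\ka_X(\cdot,X)-\mu_X\}],\\
\Sigma_{XY}&=E[\{\ka_X(\cdot,X)-\mu_X\}\otimes\{\ka_Y(\cdot,Y)-\mu_Y\}].
\end{align*}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\Sigma_{XX}$, with orthonormal eigenfunctions $\varphi_j\in\mH_X$, and let $\tau_j=\sum_{i>j}\lambda_i$. The regression operator is $R_{XY}=\Sigma_{XX}^\dagger\Sigma_{XY}$, where $\dagger$ denotes the Moore--Penrose inverse. The target of GSIR is $\ran(R_{XY})$, and we write $\Pi$ for the orthogonal projection onto it.

\begin{definition}\label{def:class}
Fix $P_X$, the kernels, an integer $d\ge1$, and $\beta,B,\varsigma>0$. The class $\mP$ consists of the distributions of $(X,Y)$ with marginal $P_X$ such that
\begin{enumerate}
\item $\mH_Y$ is dense in $L_2(P_Y)$ modulo constants, the conditional distributions of $X$ given $Y$ are dominated, and the smallest sufficient $\sigma$-field is generated by $d$ functions in $\mH_X$;
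\item $\Sigma_{XY}=\Sigma_{XX}^{1+\beta}S_{XY}$ for an operator with $\|S_{XY}\|\op\le B$;
\item $R_{XY}$ has rank $d$, and its nonzero singular values are at least $\varsigma$.
\end{enumerate}
\end{definition}

Together with Proposition \ref{prop:dense} below, these are the hypotheses of Theorem 3.4 of \citet{ctl} other than \eqref{eq:decay}, with uniform constants. As in that theorem, completeness of the sufficient $\sigma$-field is not required. Throughout, we suppose that there are points $y_0,\dots,y_d$ for which the functions $\ka_Y(\cdot,y_k)$ are affinely independent. Otherwise $R_{XY}$ could not have rank $d$.

Given $n$ independent observations, let $\wh\mu_X$, $\wh\Sigma_{XX}$ and $\wh\Sigma_{XY}$ be the sample versions of the above quantities, with divisor $n$. For $\epsilon>0$ let
\[
\wh R_\epsilon=(\wh\Sigma_{XX}+\epsilon I)^{-1}\wh\Sigma_{XY}.
\]
In the terminology of \citet{ctl}, GSIR-I uses the $d$ leading left singular functions of $\wh R_\epsilon$. GSIR-II takes those of $(\wh\Sigma_{XX}+\epsilon I)^{-1/2}\wh\Sigma_{XY}$ and multiplies them by $(\wh\Sigma_{XX}+\epsilon I)^{-1/2}$. Both sets of functions lie in $\ran(\wh R_\epsilon)$ whenever $\rank\wh\Sigma_{XY}\ge d$.

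We measure the error by $\|\wh\Pi-\Pi\|\op$, where $\wh\Pi$ projects onto the span of the estimated functions. If these are the $d$ leading left singular functions of an operator $\wh R$, then $\|(I-\wh\Pi)R_{XY}\|\op\le2\|\wh R-R_{XY}\|\op$. Hence, on $\mP$,
\begin{equation}\label{eq:wedin}
\|\wh\Pi-\Pi\|\op=\|(I-\wh\Pi)\Pi\|\op\le2\varsigma^{-1}\|\wh R-R_{XY}\|\op.
\end{equation}
Our lower bounds therefore apply to the regression operator as well.

\subsection{Predictors and kernels}

\begin{assumption}\label{ass:x}
$X$ is Gaussian, and its covariance operator is injective with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots>0$. There are $a_0>1$ and $C_0<\infty$ such that $\sigma_l\le C_0(k/l)^{a_0}\sigma_k$ for all $l\ge k$.
\end{assumption}

Brownian motion in $L_2[0,1]$ has $\sigma_k=\{\pi(k-1/2)\}^{-2}$ and satisfies this assumption. So does any Gaussian predictor with $\sigma_k\asymp k^{-a}$, $a>1$, or with $\sigma_k\asymp\exp(-bk^r)$, $b,r>0$.

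\begin{assumption}\label{ass:k}
$\ka_X(x,x')=\int_0^\infty e^{-t\|x-x'\|^2}w(t)\,dt$, where $w$ is a probability density and $w(t)\sim A\nu t^{-1-\nu}$ as $t\to\infty$, for some $A,\nu>0$.
\end{assumption}

The Mat\'ern kernel with smoothness $\nu$ and scale $\gamma$ corresponds to
\[
w(t)=\frac{(\gamma/2)^{2\nu}}{\Gamma(\nu)}\,t^{-1-\nu}e^{-\gamma^2/(4t)},\qquad A=\frac{(\gamma/2)^{2\nu}}{\Gamma(\nu+1)}.
\]
For $\nu=1/2$ this is the Laplace kernel $e^{-\gamma\|x-x'\|}$, with $A=\gamma/\sqrt\pi$. The kernels $\exp(-\|x-x'\|^{2\nu})$, $0<\nu<1$, are also covered, with $w$ a stable density. The Gaussian kernel is not.

Let $U=\ka_Y(\cdot,Y)-E\{\ka_Y(\cdot,Y)\mid X\}$ and $\wh\Sigma_{XU}=n^{-1}\sum_i\{\ka_X(\cdot,X_i)-\wh\mu_X\}\otimes U_i$. The following facts are standard; the second is the functional form of Lemma 3.2 of \citet{ctl}.

\begin{proposition}\label{prop:dense}
Under Assumption \ref{ass:k}, $\mH_X$ is dense in $L_2(P_X)$. For each distribution in $\mP$, we have $\wh\Sigma_{XY}=\wh\Sigma_{XX}R_{XY}+\wh\Sigma_{XU}$ almost surely.
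\end{proposition}

\section{Decay rate of the eigenvalues}\label{sec:eig}

\subsection{The Weyl law}

For $u>0$, define $\omega(u)>0$ by $\sinh\{\omega(u)/2\}=(8u)^{-1/2}$, and put
\[
\psi(u)=\frac{\omega(u)}{2\sinh\omega(u)},\qquad D(t)=\sum_{k=1}^\infty\psi(t\sigma_k),\qquad H(t)=\int_0^tD(v)\,\frac{dv}v.
\]
The function $\psi$ increases from $0$ to $1/2$. Thus $2D(t)$ is a smoothed count of the principal components with $\sigma_k\ge1/t$, which are those that the kernel $e^{-t\|x-x'\|^2}$ can resolve. We shall see that $H(t)$ is the entropy of the eigenvalues of that kernel. Both $D$ and $H$ are finite and continuous, and increase to infinity. For real $j>1$, define $t_j$ by
\[
H(t_j)=\log j.
\]

\begin{theorem}\label{thm:weyl}
Under Assumptions \ref{ass:x} and \ref{ass:k}, as $j\to\infty$,
\begin{equation}\label{eq:weyl}
\lambda_j\sim\frac{A\nu}{j\,t_j^{\nu}\,D(t_j)},\qquad\tau_j\sim At_j^{-\nu}.
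\end{equation}
The sequences $j\lambda_j$ and $\tau_j$ are slowly varying, and $\tau_j/(j\lambda_j)\to\infty$. In particular, \eqref{eq:decay} fails for every $\alpha>1$.
\end{theorem}

The second formula says that the component with parameter $t$ in the mixture places its trace on indices with $\log j$ near $H(t)$. The first formula is the derivative of the second with respect to $j$. It is the harder statement, because an asymptotic formula for a slowly varying sum cannot in general be differentiated, even when the summands are monotone.

\subsection{Polynomial and exponential spectra}

\begin{corollary}\label{cor:ex}
Suppose that Assumptions \ref{ass:x} and \ref{ass:k} hold.
\begin{enumerate}
\item If $\sigma_k\sim bk^{-a}$ with $a>1$ and $b>0$, then
\[
\lambda_j\sim\frac{A\,a\nu\,b^\nu c_a^{a\nu}}{j(\log j)^{1+a\nu}},\qquad\text{where}\quad c_a=8^{1/a}\int_0^\infty\theta(\sinh\theta)^{2/a-2}\,d\theta.
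\]
For Brownian motion and the kernel $e^{-\gamma\|x-x'\|}$, this is $\lambda_j\sim\gamma\sqrt{\pi/2}\,/(j\log^2j)$.
\item If $\sigma_k\asymp e^{-bk}$ with $b>0$, then $\lambda_j\asymp j^{-1}(\log j)^{-1/2}\exp(-2\nu\sqrt{b\log j})$.
\end{enumerate}
\end{corollary}

\section{Convergence rate of f-GSIR}\label{sec:rate}

Define two indices and two rates by
\begin{align*}
J_n&=\min\{j:n\lambda_j^{2\beta+2}\le j\lambda_j\},&\rho_n&=\lambda_{J_n}^\beta,\\
\wt J_n&=\min\{j:n\lambda_j^{2\beta+2}\le\tau_j\},&\wt\rho_n&=\lambda_{\wt J_n}^\beta.
\end{align*}
We will show that $\rho_n$ is the minimax rate and that, for $\beta\le1$, $\wt\rho_n$ is the rate of f-GSIR. Theorem \ref{thm:weyl} lets us evaluate them.

\begin{corollary}\label{cor:rates}
Under Assumptions \ref{ass:x} and \ref{ass:k}, both $\rho_n$ and $\wt\rho_n$ equal $n^{-\beta/(2\beta+2)+o(1)}$, and $\wt\rho_n/\rho_n\to\infty$. If $\sigma_k\sim bk^{-a}$, then
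\[
\wt\rho_n\asymp\{n(\log n)^{a\nu}\}^{-\beta/(2\beta+2)},\qquad\rho_n\asymp\wt\rho_n(\log n)^{-\beta/(2\beta+2)}.
\]
If $\sigma_k\asymp e^{-bk}$, then
\[
\wt\rho_n\asymp\Big[n\exp\Big\{\nu\sqrt{2b(\log n)/(\beta+1)}\Big\}\Big]^{-\beta/(2\beta+2)},\qquad\rho_n\asymp\wt\rho_n(\log n)^{-\beta/(4\beta+4)}.
\]
\end{corollary}

\subsection{Lower bound for all estimators}

The class $\mP$ is empty if $\varsigma$ is too large. The lower bounds therefore require $\varsigma\le\varsigma_0$, where $\varsigma_0>0$ is a constant depending only on $P_X$, the kernels, $d$, $\beta$ and $B$.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions \ref{ass:x} and \ref{ass:k} hold, $\beta>0$ and $\varsigma\le\varsigma_0$. There is $c>0$ such that every sequence of estimators $\wh\Pi_n$, which may depend on $P_X$, satisfies
\[
\liminf_{n\to\infty}\ \sup_{P\in\mP}P(\|\wh\Pi_n-\Pi\|\op\ge c\rho_n)\ge1/4.
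\]
Moreover, for every such sequence there is a single $P\in\mP$ with
\[
\limsup_{n\to\infty}P(\|\wh\Pi_n-\Pi\|\op\ge c\rho_n/\log n)\ge1/4.
\]
\end{theorem}

The second statement matches the form of the results in \citet{ctl}, which concern a fixed distribution. It shows that no estimator has error $O_p(n^{-r})$ at every $P\in\mP$ for any $r>\beta/(2\beta+2)$.

\subsection{Optimal convergence rate by truncation}

Let $\wh Q_\epsilon$ be the projection onto the eigenfunctions of $\wh\Sigma_{XX}$ with eigenvalues greater than $\epsilon$. By truncated GSIR we mean GSIR-I with $\wh R_\epsilon$ replaced by the spectral cut-off estimator $\wh\Sigma_{XX}^\dagger\wh Q_\epsilon\wh\Sigma_{XY}$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{ass:x} and \ref{ass:k} hold and $\beta>0$. With $\epsilon\asymp\rho_n^{1/\beta}$, truncated GSIR satisfies $\|\wh\Pi-\Pi\|\op=O_p(\rho_n)$ uniformly over $\mP$.
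\end{theorem}

\subsection{Exact convergence rate under Tikhonov regularization}

\begin{theorem}\label{thm:tik}
Suppose that Assumptions \ref{ass:x} and \ref{ass:k} hold and $0<\beta\le1$.
\begin{enumerate}
\item With $\epsilon\asymp\wt\rho_n^{\,1/\beta}$, GSIR-I satisfies $\|\wh\Pi-\Pi\|\op=O_p(\wt\rho_n)$ uniformly over $\mP$.
\item Let $\varsigma\le\varsigma_0$, and let $\wh\Pi_\epsilon$ be given by GSIR-I or GSIR-II. There are $c>0$ and $P_n\in\mP$ such that
\[
P_n\big(\|\wh\Pi_\epsilon-\Pi\|\op\ge c\wt\rho_n\text{ for all }\epsilon>0\big)\to1.
\]
\end{enumerate}
\end{theorem}

Part 2 holds for all $\epsilon$ at once, so it covers every data-driven choice of the tuning parameter. The loss relative to $\rho_n$ comes from the directions with eigenvalues below $\epsilon\approx\lambda_j$. Tikhonov regularization multiplies the noise in these directions by about $1/\epsilon$, which adds $\tau_j/(n\epsilon^2)$ to the variance. Truncation removes them and has variance of order $j\lambda_j/(n\epsilon^2)$. The two quantities are comparable under \eqref{eq:decay}. By Theorem \ref{thm:weyl}, their ratio here is asymptotic to $D(t_j)/\nu$.

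\section{Concluding Discussions}\label{sec:con}

For the Gaussian functional predictors and Mat\'ern-type kernels considered here, the rate of \citet{ls} with $\beta\le1$ can be improved only by a subpolynomial factor, which we have identified up to constants. This does not contradict the theorems of \citet{ctl}. It shows that their decay condition fails in this setting, and that neither a different proof nor a different estimator can recover their exponent. At $\beta=1$ the error of f-GSIR is still $o_p(n^{-1/4})$, but there is no polynomial margin to spend on a later smoothing step. Such a margin requires $\beta>1$, and truncated GSIR then provides it.

The proofs of the rate results use Assumption \ref{ass:x} only through the order of $\lambda_j$. Suppose that $P_X$ has a density, bounded away from zero and infinity, with respect to a Gaussian law satisfying that assumption. The variances of $f(X)$ under the two laws are then comparable for all $f$, and so are the eigenvalues, by the min-max principle. The results of Section \ref{sec:rate} therefore hold for these non-Gaussian predictors too.

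Our rates concern the RKHS norm and fully observed curves, and the tuning parameters in the upper bounds depend on $\beta$ and on the order of the eigenvalues. We have not studied adaptive tuning, or the constant in the minimax risk.

\appendix
\section*{Appendix}

\section{Proofs of results in Section \ref{sec:back}}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
Let $h\in L_2(P_X)$ be orthogonal to $\mH_X$. Then $\iint h(x)h(x')e^{-t\|x-x'\|^2}dP_X\,dP_X=0$ for some $t>0$, since these integrals are nonnegative and their $w$-average is zero. Put $m(dx)=h(x)e^{-t\|x\|^2}P_X(dx)$. Expanding $e^{2t\langle x,x'\rangle}$ gives
\[
\sum_{r\ge0}\frac{(2t)^r}{r!}\Big\|\int x^{\otimes r}m(dx)\Big\|^2=0.
\]
So all moments of $m$ vanish. As $|m|$ has exponential moments of all orders, the Fourier transform of $m$ vanishes, and $h=0$.

For $g\in\mH_Y$, the identity $\Sigma_{XY}g=\Sigma_{XX}R_{XY}g$ says that $E\{g(Y)\mid X\}-(R_{XY}g)(X)$ is uncorrelated with every member of $\mH_X$. It is therefore almost surely constant. Since $\mH_Y$ is separable,
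\[
\ka_Y(\cdot,Y)=\mu_Y+R_{XY}^*\{\ka_X(\cdot,X)-\mu_X\}+U
\]
almost surely. Substituting this into $\wh\Sigma_{XY}$ gives the second claim.
\end{proof}

\section{Proofs of results in Section \ref{sec:eig}}

For a positive trace-class operator $\Lambda$ with eigenvalues $\lambda_i(\Lambda)$, let
\[
N(\epsilon;\Lambda)=\#\{i:\lambda_i(\Lambda)>\epsilon\},\qquad G(\epsilon;\Lambda)=\sum_i\min\{\lambda_i(\Lambda),\epsilon\}.
\]
By Ky Fan's maximum principle,
\begin{equation}\label{eq:var}
G(\epsilon;\Lambda)=\min_Q\big[\epsilon\rank Q+\tr\{\Lambda(I-Q)\}\big],
\end{equation}
where $Q$ ranges over the orthogonal projections of finite rank. In particular, $G$ is concave in $\Lambda$. Directly from the definitions,
\begin{equation}\label{eq:NG}
\epsilon N(\epsilon;\Lambda)\le G(\epsilon;\Lambda),\qquad\epsilon N(2\epsilon;\Lambda)\le\tr\Lambda-G(\epsilon;\Lambda).
\end{equation}
When $\tr\Lambda=1$, let $\xi(\Lambda)$ be a random variable equal to $-\log\lambda_i(\Lambda)$, where the index $i$ is drawn with probability $\lambda_i(\Lambda)$. Tensor products of operators correspond to independent sums of these variables. Let $\mE,\mE_1,\mE_2,\dots$ be standard exponential variables, independent of each other and of everything else. Then
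\begin{equation}\label{eq:prob}
G(e^{-x};\Lambda)=P\{\xi(\Lambda)+\mE>x\},\qquad e^{-x}N(e^{-x};\Lambda)=E\big[e^{\xi(\Lambda)-x}1\{\xi(\Lambda)<x\}\big].
\end{equation}
The last expression is the density of $\xi(\Lambda)+\mE$ at $x$. Counting eigenvalues thus amounts to proving a local limit theorem.

Let $T_t$ be the integral operator on $L_2(P_X)$ with kernel $e^{-t\|x-x'\|^2}$. It is positive and has trace one. In Karhunen--Lo\`eve coordinates, $P_X$ is a product of standard normal laws and $\|x-x'\|^2=\sum_k\sigma_k(z_k-z_k')^2$. So for any $L$ we have $T_t=T_t^{\le L}\otimes T_t^{>L}$, where the factors act on the coordinates $k\le L$ and $k>L$. We use the same superscripts for the corresponding parts of sums over $k$. Let $K(t)=\#\{k:t\sigma_k\ge1\}$.

\begin{lemma}\label{lem:gauss}
Under Assumption \ref{ass:x}, the following statements hold.
\begin{enumerate}
\item[(a)] The operator $t^{L/2}T_t^{\le L}$ is increasing in $t$.
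\item[(b)] For $t>0$ and $\omega_k=\omega(t\sigma_k)$, the variable $\xi(T_t)$ is distributed as
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\big\{-\log(1-e^{-\omega_k})+\omega_k\lfloor\mE_k/\omega_k\rfloor\big\}.
\end{equation}
Its mean is $H(t)$ and its variance is $V(t)=\sum_k\{(\omega_k/2)/\sinh(\omega_k/2)\}^2$. The analogous statements hold for $T_t^{\le L}$ and $T_t^{>L}$.
\item[(c)] Each term of $D(t)$ and of $V(t)$ is at most 1, is increasing in $t$, and is decreasing after division by $t$. For $t\ge1$, $D(t)\asymp V(t)\asymp1+K(t)$.
\item[(d)] For $t\ge1$, the third absolute central moments of the terms of \eqref{eq:sum} sum to at most $CD(t)$. Also, for $0<v\le t$ and $y>0$,
\[
P\{|\xi(T_v)-H(v)|\ge y\}\le C\exp\{-cy/\sqrt{D(t)}\}.
\]
\item[(e)] For $t\ge1$ and $0\le v\le v'\le t$, we have $\|T_{v'}-T_v\|_1\le CD(t)(v'-v)/(1+v)$. The same bound holds for $T^{>L}$, uniformly in $L$.
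\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_u$ be the integral operator with kernel $e^{-u(z-z')^2}$ under the standard normal law. For $u>0$ its eigenvalues are
\begin{equation}\label{eq:mehler}
(1-e^{-\omega(u)})e^{-m\omega(u)},\qquad m=0,1,\dots;
\end{equation}
see \citet[Section 4.3.1]{rw}. The formula $\sqrt u\,e^{-uz^2}=(4\pi)^{-1/2}\int e^{isz}e^{-s^2/(4u)}ds$ shows that $\sqrt uF_u$ is increasing in $u$. This proves (a).

We claim that, for $0\le u\le u'$,
\begin{equation}\label{eq:onemode}
\|F_{u'}-F_u\|_1\le(u'-u)\min(6,1/u).
\end{equation}
For $u>0$ and $r=(u'/u)^{1/2}$, the operator $rF_{u'}-F_u$ is positive with trace $r-1$. So the left side is at most $2(r-1)\le(u'-u)/u$. Next, $e^{-u(z-z')^2}$ is an inner product of unit feature vectors. Hence an operator with kernel $f(z)g(z')e^{-u(z-z')^2}$ is a product of two operators with Hilbert--Schmidt norms $\|f\|_{L_2}$ and $\|g\|_{L_2}$. Expanding $(z-z')^2$, we see that the derivative of the kernel in $u$ defines an operator of trace norm at most $2\sqrt3+2<6$. This proves \eqref{eq:onemode}.

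The operator $F_0$ is the projection onto the constants. By \eqref{eq:onemode} and $\sum_k\sigma_k<\infty$, the operators $T_t^{\le L}\otimes T_0^{>L}$ converge in trace norm as $L\to\infty$, and their kernels show that the limit is $T_t$. So the nonzero eigenvalues of $T_t$ are the products over $k$ of the numbers \eqref{eq:mehler} with $u=t\sigma_k$, where all but finitely many indices $m$ are zero. Since $\lfloor\mE/\omega\rfloor$ has the geometric law \eqref{eq:mehler}, we obtain \eqref{eq:sum} and the formula for the variance. The mean of a term is $-\log(1-e^{-\omega})+\omega/(e^\omega-1)$, which vanishes as $u\to0$. Since $d\omega/d\log u=-\tanh(\omega/2)$, its derivative in $\log u$ is $\psi(u)$. This proves (b).

The logarithmic derivatives in $\omega$ of $\omega/\sinh\omega$ and of $\{(\omega/2)/\sinh(\omega/2)\}^2$ lie in $(-1,0)$. With the formula for $d\omega/d\log u$, this gives the first sentence of (c). Fix $p\in(1/a_0,1)$. We have $e^{-\omega(u)}\le\min(1,2u)$ and $t\sigma_{K(t)+1}<1$, so Assumption \ref{ass:x} gives
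\begin{equation}\label{eq:psum}
\sum_ke^{-p\omega_k}\le2\sum_k\min(1,t\sigma_k)^p\le C\{1+K(t)\}.
\end{equation}
The terms of $D$ and $V$ are at most $Ce^{-p\omega_k}$, and are at least $c$ when $k\le K(t)$. As $D(1)$ and $V(1)$ are positive, (c) follows.

Put $\zeta_k=\omega_k\lfloor\mE_k/\omega_k\rfloor$ and $\theta_0=(1-p)/2$. Since $0\le\zeta_k\le\mE_k1\{\mE_k\ge\omega_k\}$, we have $E(\zeta_k^re^{\theta_0\zeta_k})\le Ce^{-p\omega_k}$ for $r=2,3$. With \eqref{eq:psum}, this bounds the third moments. It also gives, for $|\theta|\le\theta_0$,
\[
\log Ee^{\theta(\zeta_k-E\zeta_k)}\le E(e^{\theta\zeta_k}-1-\theta\zeta_k)\le C\theta^2e^{-p\omega_k}.
\]
The right side is increasing in $t$. Hence $\log Ee^{\theta\{\xi(T_v)-H(v)\}}\le C\theta^2D(t)$ for $v\le t$. Markov's inequality with $\theta=\pm\theta_0\{D(1)/D(t)\}^{1/2}$ completes (d).

Finally, changing one tensor factor at a time and using \eqref{eq:onemode}, we get $\|T_{v'}-T_v\|_1\le(v'-v)\sum_k\min(6\sigma_k,1/v)$, and likewise for $T^{>L}$. The sum is bounded for $v\le1$. For $v\ge1$ it is at most $CD(v)/v$, by \eqref{eq:psum} and (c). This proves (e).
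\end{proof}

\begin{lemma}\label{lem:proj}
Under Assumption \ref{ass:x}, there is a constant $C_1$ with the following property. For $t\ge1$, $0\le t'<t$ and $0<\eta\le1/2$, there is a projection $Q$ such that $\tr\{T_v(I-Q)\}\le\eta$ for all $v\in[t',t]$, and
\[
\log\rank Q\le H(t)+C_1\sqrt{D(t)}\log(1/\eta)+\log\frac{1+t}{1+t'}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:gauss}(e), the family $\{T_v:t'\le v\le t\}$ has an $\eta/2$-net in trace norm, indexed by at most $CD(t)(1+t)/\{\eta(1+t')\}$ points of $(t',t]$. Let $y=C\sqrt{D(t)}\log(1/\eta)$ with $C$ large. Each operator in the net has at most $e^{H(t)+y}$ eigenvalues that are at least $e^{-H(t)-y}$. By Lemma \ref{lem:gauss}(d), its other eigenvalues sum to at most $\eta/2$. Let $Q$ project onto the joint span of the eigenfunctions belonging to the former eigenvalues. The term $\log\{CD(t)/\eta\}$ can be absorbed into $C_1\sqrt{D(t)}\log(1/\eta)$, because $D(t)\ge D(1)$.
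\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weyl}]
Let $T=\int T_vw(v)\,dv$. It has the same nonzero eigenvalues as $\Sigma_{XX}+\mu_X\otimes\mu_X$, so $N(\epsilon;T)$ and $N(\epsilon;\Sigma_{XX})$ differ by at most one. All limits below are as $j\to\infty$. Write $t=t_j$ and $D=D(t)$, so that $t,D\to\infty$, and put
\[
\delta=\frac{\log^2D}{\sqrt D},\qquad t_\pm=te^{\pm\delta},\qquad L=\lfloor D^{1/4}\rfloor,\qquad\bar\lambda_j=\frac{A\nu}{jt^\nu D},\qquad\epsilon_*=\frac1{jt^\nu D^2}.
\]
Split $T=T_{\rm low}+T_{\rm mid}+T_{\rm high}$ according to whether $v<t_-$, $v\in[t_-,t_+]$ or $v>t_+$. We first show that the outer parts contribute $o(j)$ eigenvalues, and then count those of the middle part.

\paragraph{The low part.}
Fix $t_*\ge2$ such that $\{D(v)-C_1(\nu+1)\sqrt{D(v)}\}\log2\ge1$ for all $v\ge t_*$. Let $v_i=2^{-i}t_-$, and let $m$ be the last index with $v_m\ge t_*$. Cover $[0,t_-]$ by the intervals $I_i=[v_{i+1},v_i]$, $0\le i<m$, and $I_m=[0,v_m]$. By Assumption \ref{ass:k}, $\int_{I_i}w\le C2^{i\nu}t^{-\nu}$ for $0\le i\le m$.

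Apply Lemma \ref{lem:proj} to $I_i$ with $\eta=2^{-i(\nu+1)}D^{-3}$, and call the projection $Q_i$. Since $D(\cdot)$ is increasing, $H(v_i)\le H(t_-)-iD(v_i)\log2$. By the choice of $t_*$,
\[
\log\rank Q_i\le H(t_-)-i+3C_1\sqrt D\log D+C.
\]
Lemma \ref{lem:gauss}(c) gives $H(t_-)\le\log j-\delta D/2$ for large $j$, and $\delta D=\sqrt D\log^2D$. So the projection $Q$ onto the sum of the ranges of the $Q_i$ has rank $o(j)$. Also, $\tr\{T_{\rm low}(I-Q)\}\le Ct^{-\nu}D^{-3}$. By \eqref{eq:var} and \eqref{eq:NG},
\begin{equation}\label{eq:low}
N(\epsilon_*;T_{\rm low})\le\rank Q+Cj/D=o(j).
\end{equation}

\paragraph{The high part.}
Let $W_+=\tr T_{\rm high}\asymp t^{-\nu}$. By \eqref{eq:NG}, the concavity of $G$ and \eqref{eq:prob},
\[
\epsilon_*N(2\epsilon_*;T_{\rm high})\le W_+\Big\{1-G\Big(\frac{\epsilon_*}{W_+};\frac{T_{\rm high}}{W_+}\Big)\Big\}\le W_+\sup_{v\ge t_+}P\Big\{\xi(T_v)\le\log\frac{W_+}{\epsilon_*}\Big\}.
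\]
Here $\log(W_+/\epsilon_*)=H(t)+O(\log D)$. For $v\ge t_+$, Lemma \ref{lem:gauss}(c) gives
\[
H(v)-H(t)\ge H(v)-H(ve^{-\delta})\ge\delta D(v)/2.
\]
By Lemma \ref{lem:gauss}(d), the probability is at most $Ce^{-c\delta\sqrt{D(v)}}\le Ce^{-c\log^2D}$. Hence
\begin{equation}\label{eq:high}
N(2\epsilon_*;T_{\rm high})\le CjD^2e^{-c\log^2D}=o(j).
\end{equation}

\paragraph{Factorization of the middle part.}
Let $W=\int_{t_-}^{t_+}w$, and let $\mathsf v$ be a random variable with density $w/W$ on $[t_-,t_+]$. By Assumption \ref{ass:k}, $W\sim2\delta A\nu t^{-\nu}$, and $\log\mathsf v$ has density $\{1+o(1)\}/(2\delta)$ uniformly on its range. Put
\[
\bar T=E\,T_{\mathsf v}^{>L},\qquad\Lambda_\pm=T_{t_\pm}^{\le L}\otimes\bar T.
\]
These operators have trace one. Lemma \ref{lem:gauss}(a) gives
\begin{equation}\label{eq:sandwich}
e^{-\delta L}W\Lambda_-\le T_{\rm mid}\le e^{\delta L}W\Lambda_+,\qquad\text{where }\delta L\to0.
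\end{equation}

\paragraph{The distribution function of $\xi(\bar T)+\mE$.}
Let $V_0=V^{>L}(t)\asymp D$, and let $Z$ be an independent standard normal variable. The Berry--Esseen theorem bounds the error of the normal approximation to an independent sum by a constant times the sum of the third absolute central moments, divided by the cube of the standard deviation. It extends to the series \eqref{eq:sum} by a passage to the limit. By Lemma \ref{lem:gauss}(c) and (d), this error is $O(D^{-1/2})$ for $\xi(T_v^{>L})$, and $V^{>L}(v)/V_0\in[e^{-\delta},e^\delta]$, for all $v\in[t_-,t_+]$. Thus, uniformly in these $v$ and in $x$,
\begin{equation}\label{eq:be}
P\{\xi(T_v^{>L})>x\}=P\{H^{>L}(v)+\sqrt{V_0}Z>x\}+O(\delta).
\end{equation}
We claim that, with $\Xi=H^{>L}(\mathsf v)+\sqrt{V_0}Z$,
\begin{equation}\label{eq:kolm}
\sup_x\big|P\{\xi(\bar T)+\mE>x\}-P(\Xi>x)\big|=O(\delta).
\end{equation}
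The first probability is $G(e^{-x};\bar T)$. By concavity it is at least $E\,G(e^{-x};T_{\mathsf v}^{>L})$, which is at least $P(\Xi>x)-O(\delta)$ by \eqref{eq:prob} and \eqref{eq:be}.

For the reverse inequality, divide $[t_-,t_+]$ into $\lceil D^2\rceil$ cells of equal logarithmic length. Let $u_i$ be a point of the $i$th cell, and let $\pi_i$ be the probability that $\mathsf v$ falls in that cell. Within a cell, $H^{>L}(v)$ varies by $O(1/D)$, and so does $T_v^{>L}$ in trace norm, by Lemma \ref{lem:gauss}(e). Put $y=x-3\log D$. In \eqref{eq:var}, take the projection onto the joint span of the eigenfunctions of the operators $T_{u_i}^{>L}$ with eigenvalues at least $e^{-y}$. Its rank is at most $\lceil D^2\rceil e^y$, so
\[
G(e^{-x};\bar T)\le\sum_i\pi_iP\{\xi(T_{u_i}^{>L})>y\}+O(1/D)\le P(\Xi>y)+O(\delta).
\]
The density of $\Xi$ is $O(D^{-1/2})$, so replacing $y$ by $x$ costs $O(D^{-1/2}\log D)$. This proves \eqref{eq:kolm}.

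\paragraph{Smoothing by the leading coordinates.}
Fix either sign, and let $\omega_k=\omega(t_\pm\sigma_k)$. Since $K(t_\pm)\asymp D$, Assumption \ref{ass:x} gives $t_\pm\sigma_k\ge cD/L$ for $k\le L$. As $\omega(u)\le(2u)^{-1/2}$,
\[
\vartheta:=\sum_{k\le L}\omega_k\le CL^{3/2}D^{-1/2}\to0.
\]
Let $\Theta=\sum_{k\le L}(\mE_k-1)$. The variable $\omega_k\lfloor\mE_k/\omega_k\rfloor-\mE_k$ lies in $(-\omega_k,0]$, so it differs from its mean by at most $\omega_k$. By \eqref{eq:sum}, we can therefore couple $\xi(\Lambda_\pm)$ with the independent sum
\[
\xi^*=H^{\le L}(t_\pm)+\Theta+\xi(\bar T)
\]
so that $|\xi(\Lambda_\pm)-\xi^*|\le\vartheta$. Let $f(x)=E[e^{\xi^*-x}1\{\xi^*<x\}]$, which is the continuous density of $\xi^*+\mE$. By \eqref{eq:prob},
\begin{equation}\label{eq:couple}
e^{-2\vartheta}f(x-\vartheta)\le e^{-x}N(e^{-x};\Lambda_\pm)\le e^{2\vartheta}f(x+\vartheta).
\end{equation}

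Let $g$ be the density of $\Theta$, a centered gamma variable. It is unimodal, so for $L\ge2$ we have $\int|g'|=2\max g\le CL^{-1/2}$. Now $f(x)=E\,g\{x-H^{\le L}(t_\pm)-\xi(\bar T)-\mE\}$. Put $f_0(x)=E\,g\{x-H^{\le L}(t_\pm)-\Xi\}$. Integration by parts and \eqref{eq:kolm} give
\begin{equation}\label{eq:smooth}
\sup_x|f(x)-f_0(x)|\le C\delta L^{-1/2}=o\{1/(\delta D)\},
\end{equation}
because $\delta^2D=\log^4D=o(L^{1/2})$.

The function $f_0$ is the density of the sum of the two independent variables
\[
H^{\le L}(t_\pm)+H^{>L}(\mathsf v)\qquad\text{and}\qquad\sqrt{V_0}Z+\Theta.
\]
On $[t_-,t_+]$, the derivative of $H^{>L}(v)$ in $\log v$ is $D(v)-O(L)=\{1+o(1)\}D$. So the first variable has density $\{1+o(1)\}/(2\delta D)$ uniformly on its range. Since $|H^{\le L}(t_\pm)-H^{\le L}(t)|\le\delta L$, that range contains all points within $\delta D/2$ of $H(t)=\log j$. The second variable has mean zero and variance $O(D)=o(\delta^2D^2)$. By Chebyshev's inequality, $f_0(x)\sim1/(2\delta D)$ uniformly for $|x-\log j|\le\delta D/4$. Combining this with \eqref{eq:couple} and \eqref{eq:smooth}, we obtain
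\begin{equation}\label{eq:local}
N(e^{-x};\Lambda_\pm)\sim\frac{e^x}{2\delta D}\qquad\text{uniformly for }|x-\log j|\le\delta D/8.
\end{equation}

\paragraph{Conclusion.}
Fix $z>0$ and let $\epsilon\sim z\bar\lambda_j$. Then $e^{\pm\delta L}W/\epsilon\sim2\delta Dj/z$, whose logarithm is $\log j+O(\log D)$. By \eqref{eq:sandwich} and \eqref{eq:local}, $N(\epsilon;T_{\rm mid})\sim j/z$. Weyl's inequalities for sums of operators give
\[
N(\epsilon;T_{\rm mid})\le N(\epsilon;T)\le N(\epsilon-3\epsilon_*;T_{\rm mid})+N(\epsilon_*;T_{\rm low})+N(2\epsilon_*;T_{\rm high}).
\]
Since $\epsilon_*=o(\bar\lambda_j)$, it follows from \eqref{eq:low} and \eqref{eq:high} that $N(z\bar\lambda_j;\Sigma_{XX})\sim j/z$. So, for large $j$, we have $\lambda_j\le z\bar\lambda_j$ if $z>1$ and $\lambda_j>z\bar\lambda_j$ if $z<1$. This proves the first part of \eqref{eq:weyl}.

Treating $j$ as a real variable, we have $d\log t_j/d\log j=1/D(t_j)\to0$. Hence $t_j$ is slowly varying, and so is $D(t_j)$, by Lemma \ref{lem:gauss}(c). Moreover, $\bar\lambda_j=-d(At_j^{-\nu})/dj$ is decreasing in $j$. Comparing the sum with an integral gives $\tau_j\sim At_j^{-\nu}$, and then $\tau_j/(j\lambda_j)\sim D(t_j)/\nu\to\infty$.
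\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
For every $p<1$ there is $C$ with $\psi(u)\le C\min(1,u)^p$. In the first case, take $p>1/a$. Dominated convergence for Riemann sums gives
\[
D(t)\sim(bt)^{1/a}\int_0^\infty\psi(x^{-a})\,dx=\frac{c_a}a(bt)^{1/a},
\]
where we substituted $x=8^{1/a}(\sinh\theta)^{2/a}$, so that $\psi(x^{-a})=\theta/\sinh2\theta$. Hence $H(t)\sim c_a(bt)^{1/a}$, $t_j\sim b^{-1}(c_a^{-1}\log j)^a$ and $D(t_j)\sim a^{-1}\log j$. Now apply \eqref{eq:weyl}. For Brownian motion, $a=2$ and $b=\pi^{-2}$, and $c_2=\pi^2/\sqrt2$ because $\int_0^\infty(\theta/\sinh\theta)\,d\theta=\pi^2/4$.

In the second case we also use $0\le1/2-\psi(u)\le C/u$. This gives $D(t)=(2b)^{-1}\log t+O(1)$, and so $H(t)=(4b)^{-1}\log^2t+O(\log t)$. Thus $\log t_j=2\sqrt{b\log j}+O(1)$, and \eqref{eq:weyl} gives the claim.
\end{proof}

\section{Proofs of results in Section \ref{sec:rate}}

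\begin{proof}[Proof of Corollary \ref{cor:rates}]
By Theorem \ref{thm:weyl}, $J_n$ and $\wt J_n$ are finite and tend to infinity. Also $\lambda_{j-1}\asymp\lambda_j$ and $\tau_{j-1}\asymp\tau_j$, so minimality gives
\begin{equation}\label{eq:balance}
n\lambda_{J_n}^{2\beta+2}\asymp J_n\lambda_{J_n},\qquad n\lambda_{\wt J_n}^{2\beta+2}\asymp\tau_{\wt J_n}.
\end{equation}
By slow variation, both indices are $n^{1/(2\beta+2)+o(1)}$, which gives the exponent of the two rates. The ratio of the values of $\lambda_j^{2\beta+1}/j$ at $\wt J_n$ and at $J_n$ is of order $\tau_{\wt J_n}/(\wt J_n\lambda_{\wt J_n})\to\infty$. As $j\lambda_j$ is slowly varying and $\lambda_j$ is monotone, this forces $J_n/\wt J_n\to\infty$, and hence $\wt\rho_n/\rho_n\to\infty$.

The explicit rates follow by inserting Corollary \ref{cor:ex} and $\tau_j\asymp j\lambda_jD(t_j)$ into \eqref{eq:balance}. In the exponential case, \eqref{eq:balance} first shows that either index $j$ satisfies $\log j=(2\beta+2)^{-1}\log n+O(\sqrt{\log n})$. This determines $\sqrt{\log j}$ up to $O(1)$, as required.
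\end{proof}

From now on we abbreviate $\Sigma=\Sigma_{XX}$, $\wh\Sigma=\wh\Sigma_{XX}$, $R=R_{XY}$ and $\Delta=\wh\Sigma-\Sigma$. Both lower bounds use the following family of distributions.

\begin{lemma}\label{lem:family}
Under Assumptions \ref{ass:x} and \ref{ass:k}, there are $c_0>0$ and orthonormal $g_1,\dots,g_d\in\mH_Y$ with the following property. Let $\varsigma\le\varsigma_0:=c_0/d$. For each sequence $h=(h_j)_{j>d}$ with $\sum_jh_j^2\lambda_j^{-2\beta}\le1$, there is $P_h\in\mP$ under which
\[
R=\sum_{l=1}^df_l\otimes g_l,\qquad f_1=c_0\Big(\varphi_1+\sum_{j>d}h_j\varphi_j\Big),\qquad f_l=\frac{c_0}l\varphi_l\quad(2\le l\le d).
\]
Under $P_h$, $\var\{g_1(Y)\mid X\}\ge c$, and $\wh\Sigma_{XY}$ vanishes on the orthogonal complement of $g_1,\dots,g_d$. The Kullback--Leibler divergence between $P_h$ and $P_{h'}$ is at most $C\sum_j\lambda_j(h_j-h_j')^2$.
\end{lemma}

\begin{proof}
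Let $g_1,\dots,g_d$ be an orthonormal basis of the span of the differences $\ka_Y(\cdot,y_k)-\ka_Y(\cdot,y_0)$. Write $g_l=\sum_{k=0}^dv_{lk}\ka_Y(\cdot,y_k)$, where $\sum_kv_{lk}=0$. Define
\[
P_h(Y=y_k\mid X=x)=\frac1{d+1}+\sum_{l=1}^dv_{lk}\{f_l(x)-Ef_l(X)\}.
\]
Since $\lambda_j\le1$, we have $\sup_x|f_l(x)|\le\|f_l\|_{\mH_X}\le\sqrt2c_0$. For small $c_0$, these probabilities are therefore at least $1/(2d+2)$. The conditional mean of $\ka_Y(\cdot,Y)$ is a constant plus $\sum_lf_l(X)g_l$, which gives the formula for $R$.

The $f_l$ are orthogonal, so the singular values of $R$ are their norms, which are at least $c_0/d$. Condition 2 of Definition \ref{def:class} holds once $c_0(\lambda_d^{-2\beta}+1)^{1/2}\le B$. As for condition 1, denseness follows from affine independence, and domination holds because $Y$ takes finitely many values. The smallest sufficient $\sigma$-field is generated by the conditional probabilities. It is therefore generated by $f_1(X),\dots,f_d(X)$, because the matrix $(v_{lk})$ has rank $d$.

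The function $g_1$ is not constant on $\{y_0,\dots,y_d\}$, since otherwise it would be orthogonal to itself. This gives the variance bound. The centered sample features of $Y$ lie in the span of the $g_l$, which gives the claim about $\wh\Sigma_{XY}$. Finally, the Kullback--Leibler divergence is at most the $\chi^2$ divergence, which is at most $C\var\{\sum_j(h_j-h_j')\varphi_j(X)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use Assouad's method; see \citet[Chapter 2]{tsy}. Fix numbers $\bar h_j\ge0$ with $\sum_{j>d}\bar h_j^2\lambda_j^{-2\beta}\le1$. Draw independent uniform signs $s_j$, and sample from $P_h$ with $h_j=s_j\bar h_j$. Suppose that $n\lambda_j\bar h_j^2\le c_1$ for $J_n<j\le2J_n$, where $c_1$ is a small constant, and that $n$ is so large that $J_n\ge d$. By Lemma \ref{lem:family} and Pinsker's inequality, changing one of these signs changes the law of the sample by at most $1/4$ in total variation. So any estimator of that sign errs with probability at least $3/8$.

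Let $\wh s_j$ be the sign of $\langle\wh\Pi_n\varphi_1,\varphi_j\rangle$. Since $\langle\Pi\varphi_1,\varphi_j\rangle=h_j/(1+\sum_ih_i^2)$ and $\sum_ih_i^2\le1$,
\[
\|\wh\Pi_n-\Pi\|\op^2\ge\frac14\sum_{J_n<j\le2J_n}\bar h_j^21\{\wh s_j\ne s_j\}.
\]
Put $m_n=\sum_{J_n<j\le2J_n}\bar h_j^2$. The sum on the right is at most $m_n$ and has mean at least $3m_n/8$. It is therefore at least $m_n/8$ with probability at least $1/4$. Averaging over the signs, we have
\begin{equation}\label{eq:assouad}
E_s\,P_h\big(\|\wh\Pi_n-\Pi\|\op^2\ge m_n/32\big)\ge1/4.
\end{equation}

For the first claim, take $\bar h_j^2=c\lambda_j^{2\beta}/J_n$ for $J_n<j\le2J_n$, and $\bar h_j=0$ otherwise. Both conditions on $\bar h$ hold for small $c$, by the definition of $J_n$. Also $m_n\ge c\lambda_{2J_n}^{2\beta}\asymp\rho_n^2$, by Theorem \ref{thm:weyl}.

For the second claim, take $\bar h_j^2=c\lambda_j^{2\beta}/(j\log^2j)$ for all $j>d$. The conditions hold again, and $m_n\ge c\rho_n^2/\log^2n$. This prior does not depend on $n$. By \eqref{eq:assouad} and the reverse Fatou lemma, the upper limit of the probability in \eqref{eq:assouad} has mean at least $1/4$ over the signs. It is therefore at least $1/4$ for some choice of signs.
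\end{proof}

The remaining proofs use two moment bounds. For a bounded operator $Q$ on $\mH_X$,
\begin{equation}\label{eq:mom}
E\|Q\Delta\|\hs\le4\Big\{\frac{\tr(Q\Sigma Q^*)}n\Big\}^{1/2},\qquad E\big(\|Q\wh\Sigma_{XU}\|\hs^2\mid X_1,\dots,X_n\big)\le\frac{\tr(Q\wh\Sigma Q^*)}n.
\end{equation}
For the first, put $\phi_i=\ka_X(\cdot,X_i)-\mu_X$, with average $\bar\phi$, and write $\wh\Sigma=n^{-1}\sum_i\phi_i\otimes\phi_i-\bar\phi\otimes\bar\phi$. The bound follows from independence and $\|\phi_i\|\le2$. The second holds because, given the predictors, the $U_i$ are independent and centered, with second moments at most 1. In the second bound $Q$ may depend on the predictors. We also have $E\wh\Sigma\le\Sigma$. All these bounds are uniform over $\mP$.

In both upper bounds, $\epsilon=n^{-1/(2\beta+2)+o(1)}$, while $\|\Delta\|\hs=O_p(n^{-1/2})$. We may therefore work on the event $\|\Delta\|\op\le\epsilon/2$, which depends only on the predictors and has probability tending to one.

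\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Proposition \ref{prop:dense},
\[
\wh\Sigma^\dagger\wh Q_\epsilon\wh\Sigma_{XY}-R=\wh\Sigma^\dagger\wh Q_\epsilon\wh\Sigma_{XU}-(I-\wh Q_\epsilon)\Sigma^\beta S_{XY}.
\]
By Theorem \ref{thm:weyl}, $\rank\wh Q_\epsilon\le N(\epsilon/2;\Sigma)\le CJ_n$. So by \eqref{eq:mom} and \eqref{eq:balance}, the first term has conditional mean squared norm at most $CJ_n/(n\epsilon)\asymp\rho_n^2$.

The second term has norm at most $B(\epsilon^\beta+\|\wh\Sigma^\beta-\Sigma^\beta\|\op)$. For $\beta\le1$, we have $\|\wh\Sigma^\beta-\Sigma^\beta\|\op\le\|\Delta\|\op^\beta\le\epsilon^\beta$ \citep[Theorem X.1.1]{bhatia}. For $\beta>1$, the function $x^\beta$ is $\beta$-Lipschitz on $[0,1]$. Taking matrix entries between eigenbases of $\wh\Sigma$ and $\Sigma$ gives $\|\wh\Sigma^\beta-\Sigma^\beta\|\hs\le\beta\|\Delta\|\hs=o_p(\rho_n)$. Now apply \eqref{eq:wedin}.
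\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tik}]
Write $j=\wt J_n$, so that $\wt\rho_n=\lambda_j^\beta\asymp\lambda_j^{-1}(\tau_j/n)^{1/2}$ by \eqref{eq:balance}.

\paragraph{Upper bound.}
We have $\wh R_\epsilon-R=(\wh\Sigma+\epsilon I)^{-1}(\wh\Sigma_{XU}-\epsilon R)$, and $\|(\wh\Sigma+\epsilon I)^{-1}(\Sigma+\epsilon I)\|\op\le2$ when $\|\Delta\|\op\le\epsilon/2$. Since $\beta\le1$, it follows that
\[
\|\wh R_\epsilon-R\|\op\le2\|(\Sigma+\epsilon I)^{-1}\wh\Sigma_{XU}\|\hs+2B\epsilon^\beta.
\]
By \eqref{eq:mom}, the mean square of the Hilbert--Schmidt norm is at most
\[
\frac1n\sum_i\frac{\lambda_i}{(\lambda_i+\epsilon)^2}\le\frac{j\epsilon+\tau_j}{n\epsilon^2}\le C\wt\rho_n^{\,2}.
\]
Part 1 follows from \eqref{eq:wedin}.

\paragraph{Lower bound.}
Let $P_n$ be the distribution in Lemma \ref{lem:family} with $h_j=\lambda_j^\beta$ and all other coordinates zero. We show that, with probability tending to one, the distance from $f_1$ to $\ran(\wh R_\epsilon)$ is at least $c\wt\rho_n$ for every $\epsilon>0$. This is enough. Indeed, the $d$th singular value of $\Sigma_{XY}$ is bounded away from zero under $P_n$, so $\rank\wh\Sigma_{XY}\ge d$ with probability tending to one. On that event $\wh\Pi_\epsilon f_1\in\ran(\wh R_\epsilon)$, while $\Pi f_1=f_1$.

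Suppose that $f_1+e=\wh R_\epsilon g$ with $\|e\|\le\wt\rho_n$. We may take $g$ in the span of $g_1,\dots,g_d$. By Proposition \ref{prop:dense},
\begin{equation}\label{eq:normal}
(\Sigma+\epsilon I)(f_1+e)=\Sigma Rg+\Delta(Rg-f_1-e)+\wh\Sigma_{XU}g.
\end{equation}
Each $O_p$ or $o_p$ term below is bounded by a random variable that does not depend on $(\epsilon,g,e)$. The inner product of \eqref{eq:normal} with $\varphi_l$, $l\le d$, gives
\[
(\lambda_l+\epsilon)\big[c_01\{l=1\}+O(\wt\rho_n)\big]=(c_0\lambda_l/l)\langle g,g_l\rangle+O_p(n^{-1/2})(1+\|g\|).
\]
Hence
\begin{equation}\label{eq:g}
\|g-(1+\epsilon/\lambda_1)g_1\|=(1+\epsilon)\,o_p(1).
\end{equation}

First let $\epsilon\ge\lambda_j$. Take the inner product of \eqref{eq:normal} with $\varphi_j$, and use \eqref{eq:mom} with $Q=\varphi_j\otimes\varphi_j$. Since $(1+\epsilon)/(\lambda_j+\epsilon)\le1/\lambda_j$, we obtain
\[
c_0\wt\rho_n+\langle e,\varphi_j\rangle=\frac{\lambda_j\langle g,g_1\rangle}{\lambda_j+\epsilon}\,c_0\wt\rho_n+O_p\{(n\lambda_j)^{-1/2}\}.
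\]
By \eqref{eq:g}, the fraction is at most $1/2+\lambda_j/\lambda_1+o_p(1)$. Also $(n\lambda_j)^{-1/2}\asymp\wt\rho_n(\lambda_j/\tau_j)^{1/2}=o(\wt\rho_n)$. Thus $\|e\|\ge\{c_0/2-o_p(1)\}\wt\rho_n$.

Now let $\epsilon<\lambda_j$. By \eqref{eq:g}, both $g-g_1$ and $Rg-f_1-e$ are $o_p(1)$. Let $Q$ project onto the closed span of $\{\varphi_i:i>j\}$, so that $Qf_1=0$ and $Q\Sigma R=0$. Apply $Q$ to \eqref{eq:normal} and use \eqref{eq:mom} to get
\begin{equation}\label{eq:tail}
2\lambda_j\|e\|\ge\|Q\wh\Sigma_{XU}g_1\|-o_p\{(\tau_j/n)^{1/2}\}.
\end{equation}
Put $Z_i=\langle U_i,g_1\rangle Q\phi_i$. These vectors are independent and centered, and
\[
Q\wh\Sigma_{XU}g_1=n^{-1}\sum_iZ_i+O_p(\tau_j^{1/2}/n).
\]
The variable $\langle U,g_1\rangle$ is bounded and, by Lemma \ref{lem:family}, has conditional variance at least $c$. So $E\|Z_1\|^2\ge c\tau_j$, $E\|Z_1\|^4\le C\tau_j$ and $E(Z_1\otimes Z_1)\le CQ\Sigma Q$. Therefore $E\|\sum_iZ_i\|^2\ge cn\tau_j$, and
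\[
\var\Big(\Big\|\sum_iZ_i\Big\|^2\Big)\le nE\|Z_1\|^4+2n^2\|E(Z_1\otimes Z_1)\|\hs^2\le C(n\tau_j+n^2\lambda_j\tau_j)=o(n^2\tau_j^2).
\]
By Chebyshev's inequality, $\|Q\wh\Sigma_{XU}g_1\|\ge c(\tau_j/n)^{1/2}$ with probability tending to one. Then \eqref{eq:tail} gives $\|e\|\ge c\wt\rho_n$ in this case as well, which proves part 2.
\end{proof}

\end{document}
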